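# Minimax sampling for compressed sensing with given local coherences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimized sampling schemes choose rows of a unitary matrix from their local coherences by minimizing an upper bound on the sample complexity. We ask which scheme is actually best when the local coherences are the only information about the prior. For every coherence vector, every number of measurements and every target noise sensitivity, we determine the minimax failure probability over unions of subspaces, up to a factor polynomial in the ambient dimension. It is attained by Bernoulli selectors with explicit weights, conditioned on the number of selected rows. These schemes may exclude rows, but they force no row into the sample unless the whole sample is deterministic. As a consequence, we find the sharp threshold for uniqueness on large unions of subspaces. Plain sampling without replacement attains it, whereas partially deterministic sampling can need $e/(e-1)$ times as many measurements.

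**Keywords:** Compressed sensing; Bernoulli sampling; Local coherence; Minimax design; Denoising.

## 1 Introduction

In compressed sensing with a subsampled unitary matrix, one observes $m$ noisy entries of $Fx_0$, where $F$ is an $n\times n$ unitary matrix and $x_0$ is close to a prior set $\mathcal Q$. The relevant differences of signals are assumed to lie in a union $\mathcal T$ of $M$ subspaces of dimension at most $\ell$. The local coherence $\alpha_j$ records how strongly row $j$ can correlate with a unit vector of $\mathcal T$. Variable-density sampling turns the vector $\alpha$ into a distribution on sets of rows [1, 11, 12, 14].

Plan, Scott and Yilmaz [13] keep row $j$ independently with probability
$$w_j^\circ=\min\left(m\alpha_j^2/L^2,\,1\right),$$
where $L$ is chosen so that these *clipped weights* sum to $m$. Rows of weight $1$ are called saturated. They prove recovery when $m\gtrsim L^2\log(M\ell/\delta)$, and show that $w^\circ$ minimizes the complexity function in their sufficient condition. Their experiments compare it with uniform sampling, with the $m$ most coherent rows, and with sampling without replacement, for which see also [10].

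Minimizing a sufficient condition does not settle how these schemes compare. We therefore pose the design problem itself: *among all distributions on sets of $m$ rows, which is best given $\alpha$, and does it saturate any rows?* Our contributions are as follows.

- **The minimax failure probability.** We give an explicit exponent $E$ such that the best failure probability is $Me^{-E}$, capped at $1$, up to a factor $n^{O(1)}$ (Theorem 2.4). No regularity of $\alpha$ is assumed.
- **An optimal family of schemes.** The optimum is reached by discarding the least coherent rows, giving the others the weights $(1-e^{-\lambda\alpha_j^2})/(1-e^{-\theta\alpha_j^2})$, and conditioning on the sample size.
- **A sharp uniqueness threshold.** When $\log n\ll\log M\ll m$, the threshold is $(1+o(1))\sum_j(1-M^{-\alpha_j^2})$, and sampling without replacement attains it (Theorem 2.6).
- **The cost of clipping.** In that regime the clipped weights lose a factor of exactly $e/(e-1)$ in the worst case. In noise sensitivity they can lose an unbounded factor, whatever the decoder (Section 6).

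**Relation to earlier work.** The guarantees in [1, 12, 13] are sufficient conditions that hold up to absolute constants. We know of no earlier matching converse for a general coherence vector. The closest minimax comparison is that of Hariri [9] for matrix completion with known leverage scores. It covers arbitrary sampling laws, and determines the budget up to constant factors in the worst case over the scores.

Several of our ingredients are classical. Bernoulli sampling conditioned on its size is Hájek's rejective sampling [8], and it is used in the experiments of [13]. Weights of the form $1-e^{-\lambda p_j}$ approximate sampling without replacement [16]; they also occur in [9] and in a heuristic preconditioner of [13]. Our upper bound is a short application of Tropp's inequality [18].

The main work is the converse. For equal coherences and noiseless recovery, it reduces to the probabilistic bound on covering designs [7]. In general it follows the plan of the type covering lemma of rate-distortion theory [5]. That lemma loses a polynomial factor for each distinct coherence value, and there may be $n$ such values. We replace types by a polynomial family of product measures, which we obtain from Helly's theorem and a VC dimension bound.

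**Structure and flow.** Section 2 states the main results. Section 3 relates the quantity we optimize to signal recovery. Sections 4 and 5 develop the upper and lower bounds. Section 6 gives two examples, and Section 7 contains the proofs.

**Notation.** The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. We write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$. The rows of $F$ are $f_j^*$, and $F_\Omega$ consists of the rows indexed by $\Omega$. Throughout,
$$a_j:=\alpha_j^2,\qquad a(I):=\sum_{j\in I}a_j,$$
and $y(I)$ is defined likewise for other vectors $y$. For $q\in[0,1]^I$, we denote by $P_q$ the law of independent $\mathrm{Ber}(q_j)$ variables. Logarithms are natural.

## 2 Main result

**Setup 2.1.** Let $F\in\mathbb K^{n\times n}$ be unitary. Let $1\le m<n$, $1\le\ell\le n$ and $M\ge1$ be integers. Let $\alpha\in(0,1]^n$ satisfy $\alpha_1\le\dots\le\alpha_n$ and $\|\alpha\|_2\ge1$. A cone $\mathcal T\subseteq\mathbb K^n$ is *admissible* if it is a union of at most $M$ nonzero subspaces of dimension at most $\ell$, and
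$$|f_j^*x|\le\alpha_j\|x\|_2\qquad\text{for all }x\in\mathcal T,\ j\in[n].$$
A *sampling scheme* is any probability distribution on the $m$-element subsets of $[n]$.

The condition $\|\alpha\|_2\ge1$ says exactly that admissible cones exist.

**Definition 2.2 (Retained energy).** Let
$$\rho(\Omega,\mathcal T):=\min\{\|F_\Omega x\|_2^2: x\in\mathcal T,\ \|x\|_2=1\}.$$
Given a level $\kappa\in[0,1)$, we say that $\Omega$ *fails* on $\mathcal T$ if $\rho(\Omega,\mathcal T)\le\kappa$.

Failure at level $0$ is a loss of uniqueness. Positive levels measure noise sensitivity, as Section 3 shows.

**Definition 2.3 (Equalized sampling).** For $0<\lambda<\theta$, let
$$w_j:=\frac{1-e^{-\lambda a_j}}{1-e^{-\theta a_j}}\in(0,1).\tag{2.1}$$
For an integer $0\le J\le n-m$, let the random set $\Xi$ contain each $j>J$ independently with probability $w_j$, and no $j\le J$. The *equalized scheme* with parameters $(J,\lambda,\theta)$ is the law of $\Xi$ conditioned on $|\Xi|=m$. Its exponent is
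$$\mathcal E(J,\lambda,\theta):=\lambda\big(1-a([J])\big)-\theta\kappa+\log\mathbb P(|\Xi|\le m).$$
We set
$$E=E(\alpha,m,\kappa):=\sup_{J,\lambda,\theta}\mathcal E(J,\lambda,\theta).$$

Taking $J=n-m$ and $\lambda,\theta\to0$ shows that $E\ge0$. The weights (2.1) are the solution of
$$1-w_j+w_je^{-\theta a_j}=e^{-\lambda a_j}.\tag{2.2}$$
Informally, this makes a unit of signal energy equally hard to hide in any of the retained rows. For given parameters, the usual recursion for elementary symmetric polynomials evaluates $\mathcal E$ and draws a sample in $O(nm)$ arithmetic operations (see [4] for such sampling procedures).

**Theorem 2.4 (Minimax sampling on unions of subspaces).** *There is an absolute constant $C$ such that the following hold under Setup 2.1, for every $\kappa\in[0,1)$.*

1. *On every admissible cone, the equalized scheme fails with probability at most $M\ell\,e^{-\mathcal E(J,\lambda,\theta)}$.*
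2. *For every sampling scheme, there is an admissible union of lines on which it fails with probability at least $\min(1,n^{-C}Me^{-E})$.*
3. *If $M\ge n^Ce^E$, there is one admissible union of lines on which every set of at most $m$ rows fails.*

*In particular,*
$$\min\big(1,n^{-C}Me^{-E}\big)\ \le\ \inf_{\text{schemes}}\ \sup_{\mathcal T}\ \mathbb P\big(\rho(\Omega,\mathcal T)\le\kappa\big)\ \le\ \min\big(1,nMe^{-E}\big).$$

Thus the largest value of $\log M$ that $m$ rows can handle is $E+O(\log n)$. Below this value, knowing $\alpha$ is enough. Above it, there are cones for which even a full description of $\mathcal T$ does not help.

For $J=n-m$, the equalized scheme takes the $m$ most coherent rows. For $J<n-m$, every row has inclusion probability less than $1$. Up to the polynomial factor, partial determinism is therefore never needed. Full determinism has a simple criterion.

**Proposition 2.5 (The deterministic regime).** *We have $E=\infty$ if and only if $a([n-m])<1-\kappa$. In that case the $m$ most coherent rows fail on no admissible cone.*

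For $\kappa=0$, we can evaluate the threshold to first order. Let
$$N(\lambda):=\sum_{j=1}^n\big(1-e^{-\lambda a_j}\big).$$
*Sampling without replacement* draws $m$ rows in turn, each with probability proportional to $a_j$ among the rows not yet drawn.

**Theorem 2.6 (Sharp threshold for uniqueness).** *Under Setup 2.1, let $\kappa=0$ and $\delta\in(0,1)$.*

1. *Let $\Lambda=\log(2M\ell/\delta)$. If*
$$m\ge N(\Lambda)+\sqrt{2N(\Lambda)\log(2/\delta)}+\log(2/\delta),$$
*then on every admissible cone, sampling without replacement fails with probability at most $\delta$.*
2. *Let $\Lambda=\log M-C\log n$ be positive. If*
$$m\le N(\Lambda)-\sqrt{2\Lambda N(\Lambda)},$$
*then on some admissible cone, every set of at most $m$ rows fails.*

The function $N$ is increasing and concave with $N(0)=0$, so $N(c\lambda)/N(\lambda)$ lies between $1$ and $c$. Hence, if $\log(n/\delta)=o(\log M)$ and $\log M=o(N(\log M))$, both bounds on $m$ equal
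$$(1+o(1))\sum_{j=1}^n\big(1-M^{-\alpha_j^2}\big).\tag{2.3}$$
This is consistent with the example in [13] that favours saturation. There $M$ is bounded, so the polynomial factors matter.

**Remark 2.7 (Scope).** The converse concerns the worst cone with given coherences, and a particular sparse or generative prior may be easier. We have not optimized $C$, so the converse is informative when $\log(M/\delta)$ is large compared with $\log n$. It also uses that the signals and $F$ are over the same field. The upper bounds hold for real signals and complex $F$ as well.

## 3 General signal recovery

We use the normalization of [13]. Let $A=\sqrt{n/m}\,F_\Omega$ with $|\Omega|=m$, and let $b=Ax_0+\sigma g/\sqrt m$, where $g\in\mathbb K^m$ has independent standard Gaussian real coordinates. We decode by least squares with no preconditioner. The following estimate is standard.

**Lemma 3.1 (Recovery from retained energy).** *Let $\mathcal T$ be admissible with $\rho(\Omega,\mathcal T)\ge\kappa>0$. With probability at least $1-\delta$ over $g$, the following holds. Whenever $x_1\in\mathcal Q$ satisfies $\mathcal Q-x_1\subseteq\mathcal T$, and $\hat x\in\mathcal Q$ minimizes $\|Ax-b\|_2^2$ over $\mathcal Q$ to within $\varepsilon$, we have, with $x^\perp=x_0-x_1$,*
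$$\|\hat x-x_0\|_2\le\sqrt{\frac m{n\kappa}}\left(\frac{3\sigma}{\sqrt m}\Big(\sqrt\ell+\sqrt{\log(M/\delta)}\Big)+2\|Ax^\perp\|_2+\sqrt\varepsilon\right)+\|x^\perp\|_2 .$$

No decoder avoids the *noise factor* $\sqrt{m/(n\kappa)}$. Suppose that a unit vector $x\in\mathcal T$ has $\|F_\Omega x\|_2^2\le\kappa$. The signals $0$ and $\sigma x/\sqrt{n\kappa}$ then give data whose means differ by at most one noise standard deviation. The two laws are within $1/2$ in total variation. So for one of the two signals, any decoder errs by at least $\sigma/(2\sqrt{n\kappa})$ with probability at least $1/4$.

**Remark 3.2 (Self-differences).** The hypothesis $\mathcal Q-x_1\subseteq\mathcal T$ is weaker than the hypothesis $\mathcal Q-\mathcal Q\subseteq\mathcal T$ of [13], and our hard cones meet it with $\mathcal Q=\mathcal T$ and $x_1=0$. If the hard cone must be generated by a self-difference, we obtain Theorem 2.4(3) only with $2M^2$ lines in place of $M$, and for $\|\alpha\|_2>1$.

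To see this, let the unit vectors $u_1,\dots,u_M$ span the hard lines, and let $z=F^*\alpha$. Take $\mathcal Q=\{iRz,\ iRz+u_i:i\in[M]\}$. The vector $z$ satisfies all coherence constraints strictly, so all differences satisfy them once $R$ is large.

## 4 Variable-density sampling

The upper bounds rest on an estimate for the selectors before conditioning.

**Lemma 4.1 (Equalized Bernoulli selectors).** *For $\Xi$ as in Definition 2.3 and every admissible $\mathcal T$,*
$$\mathbb P\big(\rho(\Xi,\mathcal T)\le\kappa\big)\le M\ell\exp\big(\theta\kappa-\lambda(1-a([J]))\big).$$

Since $(1-e^{-t})^{-1}\le1+1/t$ for $t>0$, the weights satisfy
$$w_j\le\lambda/\theta+\lambda a_j.\tag{4.1}$$
The first term acts as a uniform component. Such a component is known to give unweighted lower frame bounds; see, for example, [2]. Here it yields the following comparison with [13].

**Corollary 4.2 (Noise factor).** *Let $J^\circ$ be the number of unsaturated clipped weights, and let $\bar a=a([J^\circ])/J^\circ$. If $m\ge8L^2\log(2M\ell/\delta)$, then some equalized scheme has, on every admissible cone and with probability at least $1-\delta$, noise factor at most*
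$$\sqrt8\,L/\sqrt{n\bar a}.$$
*This is at most $4$ if no more than $m/2$ of the clipped weights are saturated.*

The corresponding factor in [13] is
$$L\,\min\left(\frac5{4\delta}+\frac m{nL^2},\ \frac1{na_1}\right)^{1/2}.$$
The comparison concerns the noise term only. Our mismatch term can exceed the preconditioned one in [13], and we do not determine the best scheme for a two-sided restricted isometry.

## 5 Optimality of equalized sampling

Let $\mathcal Y=\{y\in\mathbb R^n:0\le y_j\le a_j,\ y([n])=1\}$. For $y\in\mathcal Y$, the unit vector $x=F^*(\sqrt{y_j})_j$ spans an admissible line, and $\|F_\Omega x\|_2^2=y(\Omega)$. The converse follows from a single random signal that is hard for all sets of rows.

**Proposition 5.1 (A hard random signal).** *If $E<\infty$, there is a random $y\in\mathcal Y$ such that*
$$\mathbb P\big(y(\Omega)\le\kappa\big)\ge n^{-C_0}e^{-E}\qquad\text{whenever }|\Omega|\le m,$$
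*where $C_0$ is an absolute constant.*

Apart from four coordinates, this signal will be $y_j=a_jY_j$ with $Y\sim P_q$. We need three lemmas. The first bounds a Chernoff exponent by $E$. For $0<\lambda<\theta$ and $\mu\ge0$, with $w_j$ given by (2.1) for all $j\in[n]$, put
$$g_j(\mu)=\log\big(1-w_j+w_je^{-\min(\mu,\theta a_j)}\big),\qquad G(\mu)=\lambda-\theta\kappa+\mu m+\sum_{j=1}^ng_j(\mu).$$
By (2.2), $g_j(\mu)=-\lambda a_j$ when $\theta a_j\le\mu$.

**Lemma 5.2 (Cost of conditioning).** *For all $0<\lambda<\theta$, there is $\mu\ge0$ with $G(\mu)\le E+\log(2n^2)$.*

For $I\subseteq[n]$, define the rate function
$$R_I(q,t)=\sup_{s\in\mathbb R}\Big(st-\sum_{j\in I}\log(1-q_j+q_je^{sa_j})\Big).$$
Call $\Omega$ *regular* if $|\Omega|\le m$, $a(\Omega)>\kappa\|\alpha\|_2^2$ and $a(\Omega^c)\ge1-\kappa$.

**Lemma 5.3 (Few product measures suffice).** *Suppose that $E<\infty$. There is a set $\mathcal G\subseteq[\frac1{2n},1-\frac1{2n}]^n$ of size $n^{O(1)}$ such that for every regular $\Omega$, some $q\in\mathcal G$ satisfies*
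$$R_{\Omega^c}(q,1-\kappa)+R_\Omega(q,\kappa)\le E+\log(2n^2)+5.$$

The last lemma is a local form of Cramér's lower bound. Its loss does not depend on the sizes or the arithmetic of the $a_j$.

**Lemma 5.4 (Reaching a prescribed energy).** *Let $I\subseteq[n]$, $q\in[\frac1{2n},1-\frac1{2n}]^I$ and $0\le t\le a(I)$. With probability at least $e^{-R_I(q,t)}/(22n^7)$, the vector $Y\sim P_q$ agrees in all but at most two coordinates with some $z\in[0,1]^I$ satisfying $\sum_{j\in I}a_jz_j=t$.*

## 6 Toy examples

**Uniqueness.** For $t\ge0$,
$$1-e^{-t}\le\min(t,1)\le\tfrac e{e-1}(1-e^{-t}).$$
So if $m\ge\frac e{e-1}N(\Lambda)$, the clipped weights dominate $1-e^{-\Lambda a_j}$, and (7.4) below bounds their failure probability by $M\ell e^{-\Lambda}$. In the regime of (2.3), they therefore lose at most the factor $e/(e-1)$. We now show that this loss occurs.

Fix $c\ge1$ and let $k\to\infty$. Take $k^4$ light rows with $a_j=k^{-2}$ and $k^4$ heavy rows with $a_j=c/k$. Let $M=\lceil e^k\rceil$ and $\ell=1$. By (2.3), sampling without replacement needs $(1-e^{-c}+o(1))k^4$ measurements.

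Now use the clipped weights with $m\le\beta k^4$, where $\beta<\beta'<1$ are fixed. They equal $ma_j/\|\alpha\|_2^2$, so they select at most $\beta k^3$ light rows on average. With probability tending to one, they select at most $\beta'k^3$. Apply Theorem 2.6(2) to the light coordinates alone, for which $N(\Lambda)=(1-o(1))k^3$. It gives a cone, with $F\mathcal T$ supported on those coordinates, on which all such selections fail.

The clipped scheme thus needs $(1-o(1))k^4$ measurements, as does any scheme that saturates the heavy rows. For $c=1$, the ratio tends to $e/(e-1)$.

**Denoising.** Let $k\ge17$ and $m=k^3$, and suppose that $\log(2M\ell/\delta)\le k$. Take three groups of rows:

| Group | Number of rows | $a_j$ | Sum of the $a_j$ |
|---|---|---|---|
| light | $k^5$ | $k^{-5}/2$ | $1/2$ |
| middle | $k^4$ | $k^{-4}$ | $1$ |
| heavy | $k^4$ | $k^{-3}$ | $k$ |

Let $\kappa=1/(32k)$ and $(J,\lambda,\theta)=(k^5,4k,32k^2)$, so that the light rows are discarded. By (4.1),
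$$\mathbb E|\Xi|\le k^3/4+4k(k+1)\le m/2.$$
Markov's inequality gives $\mathcal E\ge k-\log2$. On every admissible cone, the equalized scheme therefore retains energy at least $1/(32k)$ with probability at least $1-\delta$.

Consider the admissible unit vector $x$ for which $Fx$ is flat on the middle group. The $m$ most coherent rows retain none of its energy. Uniform sampling and clipped sampling each retain at most $k^{-2}$ in expectation. With high constant probability, these three schemes have a noise factor larger than ours by order at least $\sqrt k\asymp L$. The same holds for the union of their samples.

## 7 Proofs

### 7.1 Upper bounds

**Proof of Lemma 4.1.** We use the following inequality [18, Theorem 3.6]. For independent random Hermitian matrices $Z_j$, $\theta>0$ and $t\in\mathbb R$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_jZ_j\big)\ge t\Big)\le e^{-\theta t}\operatorname{tr}\exp\Big(\textstyle\sum_j\log\mathbb Ee^{\theta Z_j}\Big).$$

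Let the columns of $U$ be an orthonormal basis of one of the subspaces, and put $X_j=U^*f_jf_j^*U$. (For real signals and complex $F$, take the real part.) Then $0\preceq X_j\preceq a_jI$ and $\sum_jX_j=I$.

For $j>J$, let $Z_j=-\mathbf 1_{\{j\in\Xi\}}X_j$. Then $\log\mathbb Ee^{\theta Z_j}=\psi_j(X_j)$, where $\psi_j(t)=\log(1-w_j+w_je^{-\theta t})$. This function is convex, with $\psi_j(0)=0$ and $\psi_j(a_j)=-\lambda a_j$ by (2.2). Hence $\psi_j(t)\le-\lambda t$ on $[0,a_j]$, and
$$\sum_{j>J}\psi_j(X_j)\preceq-\lambda\Big(I-\sum_{j\le J}X_j\Big)\preceq-\lambda\big(1-a([J])\big)I.$$
Apply the inequality with $t=-\kappa$ and sum over the subspaces. ∎

**Proof of Theorem 2.4(1).** For independent Bernoulli selectors and an event that is preserved under taking subsets, the probability of the event given $|\Xi|=k$ is nonincreasing in $k$. This is a case of Efron's theorem [6]; a direct argument is in [17, proof of Lemma 7]. Failure is such an event, so
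$$\mathbb P(\Xi\text{ fails})\ge\mathbb P\big(\Xi\text{ fails}\,\big|\,|\Xi|=m\big)\,\mathbb P(|\Xi|\le m).$$
Now apply Lemma 4.1. ∎

**Proof of Lemma 3.1.** Let $\eta=\sigma g/\sqrt m$. Let $B$ be the largest norm of the projection of $\eta$ onto $A\mathcal U$, as $\mathcal U$ ranges over the subspaces of $\mathcal T$. These images have real dimension at most $2\ell$. Gaussian concentration and a union bound give, with probability at least $1-\delta$,
$$B\le\frac\sigma{\sqrt m}\Big(\sqrt{2\ell}+\sqrt{2\log(M/\delta)}\Big).$$
Put $v=\hat x-x_1\in\mathcal T$. Comparing the objective at $\hat x$ and at $x_1$ yields
$$\|Av\|_2^2\le2\operatorname{Re}\langle Av,Ax^\perp+\eta\rangle+\varepsilon\le2\|Av\|_2\big(\|Ax^\perp\|_2+B\big)+\varepsilon.$$
Hence $\|Av\|_2\le2\|Ax^\perp\|_2+2B+\sqrt\varepsilon$. The claim follows from $\|v\|_2\le\sqrt{m/(n\kappa)}\,\|Av\|_2$ and the triangle inequality. ∎

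**Proof of Corollary 4.2.** Let $m'=m-(n-J^\circ)$ be the sum of the unsaturated weights. Then $0<m'<J^\circ$ and $L^2=m\,a([J^\circ])/m'$. With $\Lambda=\log(2M\ell/\delta)$, take
$$\kappa=\frac{m'}{8J^\circ},\qquad(J,\lambda,\theta)=(0,2\Lambda,\Lambda/\kappa).$$
By (4.1) and the hypothesis on $m$,
$$\mathbb E\big|\Xi\cap[J^\circ]\big|\le2\kappa J^\circ+2\Lambda L^2m'/m\le m'/2.$$
With probability at least $1/2$ we thus have $|\Xi\cap[J^\circ]|\le m'$, and hence $|\Xi|\le m$. So $\mathcal E\ge\Lambda-\log2$, and the failure probability is at most $\delta$. Finally,
$$\frac m{n\kappa}=\frac{8mJ^\circ}{nm'}=\frac{8L^2}{n\bar a},$$
which is at most $16$ when $m'\ge m/2$. ∎

### 7.2 Properties of the exponent

**Proof of Proposition 2.5.** Suppose that $a([n-m])<1-\kappa$. Then
$$\mathcal E(n-m,\lambda,\lambda+1)=\lambda\big(1-\kappa-a([n-m])\big)-\kappa\to\infty\quad\text{as }\lambda\to\infty.$$
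The $m$ most coherent rows retain energy at least $1-a([n-m])>\kappa$.

Otherwise, every $m$-element set has $a(\Omega^c)\ge1-\kappa$. Placing mass $\min(1,a(\Omega^c))$ on $\Omega^c$ and the rest on $\Omega$ gives $y\in\mathcal Y$ with $y(\Omega)\le\kappa$. So all $m$-element sets fail on some admissible union of $\binom nm$ lines. Theorem 2.4(1), applied to that union, gives $e^E\le\binom nm$. ∎

**Proof of Lemma 5.2.** The function $G$ is continuous and tends to infinity, so it has a minimizer $\mu\ge0$. Put
$$\tilde w_j=\frac{w_je^{-\mu}}{1-w_j+w_je^{-\mu}},\qquad J_-=\#\{j:\theta a_j<\mu\},\qquad J_+=\#\{j:\theta a_j\le\mu\}.$$
The right derivative of $G$ at $\mu$ is $m-\sum_{j>J_+}\tilde w_j$, and it is nonnegative.

If $\mu=0$, this says that $\sum_jw_j\le m$. For $J=0$, Markov's inequality gives $\mathbb P(|\Xi|\le m)\ge1/(m+1)\ge1/n$. Hence $G(0)=\lambda-\theta\kappa\le E+\log n$.

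If $\mu>0$, the left derivative $m-\sum_{j>J_-}\tilde w_j$ is nonpositive. Since each $\tilde w_j<1$, some integer $J\in[J_-,J_+]$ satisfies
$$\Big|\sum_{j>J}\tilde w_j-m\Big|\le\tfrac12.$$
In particular, $J\le n-m$. Let $X$ be a sum of independent $\mathrm{Ber}(\tilde w_j)$ variables over $j>J$. A change of measure gives
$$\mathbb P(|\Xi|=m)=\exp\Big(\mu m+\sum_{j>J}g_j(\mu)\Big)\,\mathbb P(X=m).$$
Also $g_j(\mu)=-\lambda a_j$ for $j\le J$. Therefore $\mathcal E(J,\lambda,\theta)\ge G(\mu)+\log\mathbb P(X=m)$.

It remains to bound $\mathbb P(X=m)$. We have
$$m-\tfrac12\le\mathbb EX\le m-1+n\,\mathbb P(X\ge m),\qquad(m+1)\,\mathbb P(X>m)\le m+\tfrac12.$$
So both $\mathbb P(X\ge m)$ and $\mathbb P(X\le m)$ are at least $1/(2n)$. Each event involves at most $n$ values. Hence there are values $k_1\le m\le k_2$, each of probability at least $1/(2n^2)$. A sum of independent Bernoulli variables has a log-concave, and hence unimodal, distribution. It follows that $\mathbb P(X=m)\ge1/(2n^2)$. ∎

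### 7.3 A polynomial family of product measures

**Proof of Lemma 5.3.** Write $E'=E+\log(2n^2)$ and fix a regular $\Omega$. The families constructed below will not depend on $\Omega$. For $q\in[0,1]^n$ and $(\lambda,\nu)\in\mathbb R^2$, let
$$\Phi(q;\lambda,\nu)=\lambda(1-\kappa)-\nu\kappa-\sum_{j\notin\Omega}\log(1-q_j+q_je^{\lambda a_j})-\sum_{j\in\Omega}\log(1-q_j+q_je^{-\nu a_j}).$$
The quantity to be bounded is $\sup_{\lambda,\nu}\Phi(q;\lambda,\nu)$. The function $\Phi$ is convex in $q$ and concave in $(\lambda,\nu)$. Moreover, for $0<\beta\le1$,
$$q'\ge\beta q\ \text{ and }\ 1-q'\ge\beta(1-q)\quad\Longrightarrow\quad\Phi(q';\cdot)\le\Phi(q;\cdot)+n\log(1/\beta),\tag{7.1}$$
where the hypotheses are entrywise.

Let $\mathcal H$ be the class of functions $h(t)=c_1e^{b_1t}+c_2e^{b_2t}$ with real parameters. Let $\mathcal G_0$ consist of the zero vector and of all vectors with entries
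$$q_j=\frac1{1+\max(h(a_j),0)},\qquad h\in\mathcal H.$$
It contains every constant vector in $[0,1]^n$.

**Step 1: for each $(\lambda,\nu)$, some $q\in\mathcal G_0$ has $\Phi(q;\lambda,\nu)\le E'$.**

For a constant vector $q\equiv c$, the inequality $\log(1-c+ce^t)\ge ct$ gives
$$\Phi\le\lambda\big(1-\kappa-c\,a(\Omega^c)\big)+\nu\big(c\,a(\Omega)-\kappa\big).$$
By regularity,
$$0\le\frac\kappa{a(\Omega)}\le\frac{1-\kappa}{a(\Omega^c)}\le1.$$
Take $c$ to be the first ratio if $\lambda\le0$, and the second if $\nu\le0$. In both cases $\Phi\le0\le E'$.

Now let $\lambda,\nu>0$. Put $\theta=\lambda+\nu$, so that $\lambda(1-\kappa)-\nu\kappa=\lambda-\theta\kappa$, and take $\mu$ from Lemma 5.2. If $\mu=0$, then $q=0$ gives $\Phi=G(0)\le E'$. If $\mu>0$, let $q$ correspond to
$$h(t)=\frac{e^{\lambda t}-e^{\mu-\nu t}}{e^\mu-1}.$$
We claim that for every $j$,
$$-\log(1-q_j+q_je^{\lambda a_j})=g_j(\mu),\qquad-\log(1-q_j+q_je^{-\nu a_j})\le g_j(\mu)+\mu.\tag{7.2}$$

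If $\theta a_j\le\mu$, then $q_j=1$ and $g_j(\mu)=-\lambda a_j$, and (7.2) is immediate. Otherwise $q_j=(e^\mu-1)/D_j$, where $D_j=e^\mu(1-e^{-\nu a_j})+e^{\lambda a_j}-1$. Write $\Delta_j=e^{\lambda a_j}-e^{-\nu a_j}$. Substitution gives
$$1-q_j+q_je^{\lambda a_j}=\frac{e^\mu\Delta_j}{D_j},\qquad1-q_j+q_je^{-\nu a_j}=\frac{\Delta_j}{D_j}.$$
Since $w_j=(e^{\lambda a_j}-1)/\Delta_j$, we have $D_j/(e^\mu\Delta_j)=1-w_j+w_je^{-\mu}$. This proves (7.2). Summing over $j$ and using $|\Omega|\le m$ gives $\Phi\le G(\mu)\le E'$.

**Step 2: rounding leaves polynomially many vectors.**

For $q\in\mathcal G_0$, let $\hat q_j=(1+\lfloor nq_j\rfloor)/(n+2)$, and let $\mathcal G_1$ be the set of these vectors. Their entries lie in $[\frac1{2n},1-\frac1{2n}]$. By (7.1) with $\beta=n/(n+2)$, rounding increases $\Phi$ by at most $2$.

If $q$ corresponds to $h$ and $k\in[n]$, then $\lfloor nq_j\rfloor\ge k$ if and only if $h(a_j)\le n/k-1$. So $\hat q$ is determined by the intersection of the epigraph of $h$ with the set
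$$Z=\{(a_j,\ n/k-1):j,k\in[n]\}.$$

These epigraphs cannot shatter five points. Indeed, shattered points must have distinct first coordinates $t_1<\dots<t_5$. Suppose that $h$ picks out the odd-numbered points and $h'$ the even-numbered ones. Then $h-h'$ alternates strictly in sign, so it has at least four zeros. But a nonzero combination of at most four real exponentials has at most three real zeros, by induction with Rolle's theorem.

The Sauer–Shelah lemma [3] states that a class shattering no $d+1$ points has at most $(|Z|+1)^d$ distinct intersections with a finite set $Z$. Hence $|\mathcal G_1|\le(n^2+1)^4+1$.

**Step 3: one vector for all $(\lambda,\nu)$.**

By Steps 1 and 2, the finitely many convex sets
$$\{(\lambda,\nu)\in\mathbb R^2:\Phi(q;\lambda,\nu)>E'+2\},\qquad q\in\mathcal G_1,$$
have empty intersection. By Helly's theorem in the plane, three of them, not necessarily distinct, already have empty intersection. Let $q^1,q^2,q^3$ be the corresponding vectors.

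If finitely many real-valued convex functions are never simultaneously negative, then some convex combination of them is everywhere nonnegative [15, Theorem 21.1]. Apply this to the functions $E'+2-\Phi(q^i;\cdot)$, and let $\pi_i$ be the resulting coefficients. By convexity in $q$, the vector $\bar q=\sum_i\pi_iq^i$ satisfies $\Phi(\bar q;\cdot)\le E'+2$ everywhere.

Finally, let $k_i=\lceil n\pi_i\rceil$ and $q'=\sum_ik_iq^i/\sum_ik_i$. The coefficients of $q'$ are at least $\frac n{n+3}\pi_i$, so (7.1) gives $\Phi(q';\cdot)\le E'+5$.

Let $\mathcal G$ consist of all such averages of three vectors of $\mathcal G_1$, with $k_i\in\{0,\dots,n\}$ not all zero. Then $|\mathcal G|\le(n+1)^3|\mathcal G_1|^3=n^{O(1)}$. ∎

### 7.4 The local lower bound

**Proof of Lemma 5.4.** Write $R=R_I(q,t)$. If $t=0$, letting $s\to-\infty$ shows that $P_q(Y=0)\ge e^{-R}$. The case $t=a(I)$ is symmetric.

Otherwise the supremum defining $R$ is attained at some $s$. Define
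$$r_j=\frac{q_je^{sa_j}}{1-q_j+q_je^{sa_j}}.$$
Then $\sum_ja_jr_j=t$ and $R=\sum_j\mathrm{KL}(r_j\|q_j)$, where $\mathrm{KL}$ is the binary relative entropy. Split $I$ into
$$I_0=\{j\in I:\min(r_j,1-r_j)<1/n\},\qquad I_1=I\setminus I_0.$$
On each nonempty part $I_i$, we reach the sum $\sum_{j\in I_i}a_jr_j$ by altering at most one coordinate.

**Extreme coordinates.** For $j\in I_0$, let $\bar r_j\in\{0,1\}$ be the integer nearest to $r_j$. Put $d=\sum_{I_0}a_j(r_j-\bar r_j)$. If $d>0$, then $d\le\max\{a_j:\bar r_j=0\}$. If $d<0$, then $-d\le\max\{a_j:\bar r_j=1\}$. So moving one coordinate of $\bar r$ within $[0,1]$ gives the required sum.

The binary entropy of $r_j$ is at most $n^{-1}\log(en)$, and $\mathrm{KL}(\bar r_j\|q_j)\le\log(2n)$. Therefore
$$\mathrm{KL}(r_j\|q_j)\ge\Big(1-\frac1n\Big)\mathrm{KL}(\bar r_j\|q_j)-\frac{\log(en)}n\ge\mathrm{KL}(\bar r_j\|q_j)-\frac{\log(2en^2)}n.$$
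Since $P_q(Y_j=\bar r_j)=e^{-\mathrm{KL}(\bar r_j\|q_j)}$, it follows that
$$P_q\big(Y|_{I_0}=\bar r\big)\ge\frac1{2en^2}\exp\Big(-\sum_{I_0}\mathrm{KL}(r_j\|q_j)\Big).\tag{7.3}$$

**Moderate coordinates.** Now work on $I_1$, and put $X(z)=\sum_{I_1}a_j(z_j-r_j)$. Let $a_*=\max_{I_1}a_j$. Under $P_r$, the variable $X$ is centered and $|X|\le na_*$. Conditioning on a coordinate $j$ with $a_j=a_*$ and using Jensen's inequality gives
$$\mathbb E|X|\ge2a_*r_j(1-r_j)\ge a_*/n.$$
Hence $P_r(X>0)$ and $P_r(X<0)$ are both at least $1/(2n^2)$.

Let $\mathcal B^\pm$ be the set of $z\in\{0,1\}^{I_1}$ such that $\pm X(z)\ge0$ and $X$ can be made zero by moving one coordinate within $[0,1]$. Take independent $Y',Y''\sim P_r$, and replace the coordinates of $Y'$ by those of $Y''$ one at a time in a fixed order. Every vector along this path has law $P_r$.

With probability at least $1/(4n^4)$, we have $X(Y')<0<X(Y'')$. In that case one of the at most $n$ steps goes from $\mathcal B^-$ to $\mathcal B^+$. A union bound gives $P_r(\mathcal B^\pm)\ge1/(4n^5)$.

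For every $z\in\{0,1\}^{I_1}$,
$$P_q(z)=P_r(z)\exp\Big(-sX(z)-\sum_{I_1}\mathrm{KL}(r_j\|q_j)\Big).$$
We have $sX\le0$ throughout one of the two sets $\mathcal B^\pm$. That set has $P_q$-measure at least $(4n^5)^{-1}\exp\big(-\sum_{I_1}\mathrm{KL}(r_j\|q_j)\big)$. Multiplying by (7.3) and using $8e<22$ completes the proof. ∎

### 7.5 The converse

**Proof of Proposition 5.1.** With probability $1/2$, let $y=a/\|\alpha\|_2^2$. Otherwise, draw $q$ uniformly from $\mathcal G$, draw $Y\sim P_q$, and draw $W$ uniformly among the subsets of $[n]$ with at most four elements. Consider the polytope
$$\Big\{z\in[0,1]^n:\ z_j=Y_j\text{ for }j\notin W,\ \ \sum_ja_jz_j=1\Big\}.$$
It is a hyperplane section of a cube of dimension at most four. As all $a_j>0$, each edge of the cube meets the hyperplane at most once. The polytope therefore has at most $32$ vertices. Choose a vertex $z$ uniformly and set $y_j=a_jz_j$. If the polytope is empty, set $y=a/\|\alpha\|_2^2$. In all cases $y\in\mathcal Y$.

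Fix $\Omega$ with $|\Omega|\le m$. If $a(\Omega)\le\kappa\|\alpha\|_2^2$, then $y(\Omega)\le\kappa$ with probability at least $1/2$. This suffices because $E\ge0$.

Otherwise $\Omega$ is regular, since Proposition 2.5 gives $a(\Omega^c)\ge a([n-m])\ge1-\kappa$. Suppose that $q$ is the vector provided by Lemma 5.3. Apply Lemma 5.4 to $(I,t)=(\Omega^c,1-\kappa)$ and, independently, to $(\Omega,\kappa)$. With probability at least
$$\frac{e^{-E-5}}{2n^2(22n^7)^2},$$
the vector $Y$ agrees outside at most four coordinates with some $z\in[0,1]^n$ such that
$$\sum_{j\notin\Omega}a_jz_j=1-\kappa,\qquad\sum_{j\in\Omega}a_jz_j=\kappa.$$

If $W$ is this set of coordinates, then $z$ lies in the polytope. A linear functional on a polytope attains its minimum at a vertex, so some vertex gives $y(\Omega)\le\kappa$. Making the right choices of $q$, of $W$ and of the vertex costs a further factor of at most $2\cdot|\mathcal G|\cdot(n+1)^4\cdot32$. Since $n\ge2$, the total loss is $n^{O(1)}$. ∎

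**Proof of Theorem 2.4(2) and (3).** We may assume that $E<\infty$. Put $p=n^{-C_0}e^{-E}$ and $C=C_0+2$. Let $\mathcal T$ be the union of the lines associated with $M$ independent copies of $y$. A given set of at most $m$ rows fails on $\mathcal T$ with probability at least $1-e^{-Mp}$.

If $Mp\ge n$, then $2^ne^{-Mp}<1$, so all these sets fail on some realization of $\mathcal T$. This proves (3), and also (2) in this case.

If $Mp<n$, then $1-e^{-Mp}\ge Mp/(1+Mp)\ge Mp/n^2$. Averaging over the sampling scheme, we find a realization of $\mathcal T$ on which the failure probability is at least $Mp/n^2$. ∎

### 7.6 The uniqueness threshold

**Proof of Theorem 2.6.** Let $\tau_j$ be independent exponential variables with rates $a_j$, and let $\Xi_\lambda=\{j:\tau_j\le\lambda\}$. This is a Bernoulli sample with weights $1-e^{-\lambda a_j}$ and mean size $N(\lambda)$. Taking $J=0$, $\kappa=0$ and $\theta\to\infty$ in Lemma 4.1 gives
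$$\mathbb P(\Xi_\lambda\text{ fails})\le M\ell e^{-\lambda}.\tag{7.4}$$

**Upper bound.** By memorylessness, the indices of the $m$ smallest $\tau_j$ form a sample without replacement. This sample contains $\Xi_\Lambda$ whenever $|\Xi_\Lambda|\le m$. By Bernstein's inequality [3], that happens with probability at least $1-\delta/2$. By (7.4), $\Xi_\Lambda$ fails with probability at most $\delta/2$.

**Lower bound.** By Theorem 2.4(3), it is enough to show that $E\le\Lambda$. We have $w_j\ge1-e^{-\lambda a_j}$ and $e^{-\lambda a([J])}=\mathbb P(\Xi_\lambda\cap[J]=\emptyset)$. Independence then gives
$$\mathcal E(J,\lambda,\theta)\le\lambda+\log\mathbb P(|\Xi_\lambda|\le m).$$
This is at most $\Lambda$ when $\lambda\le\Lambda$.

Suppose that $\lambda=s\Lambda$ with $s>1$. Put
$$N=N(\Lambda),\qquad\mu=1-m/N,\qquad u_j=e^{-\Lambda a_j},\qquad v=e^{-\mu}.$$
For $u,v\in[0,1]$, both $u$ and $v$ lie between $uv$ and $u+v-uv$. Convexity of $t\mapsto t^s$ therefore gives
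$$u^s+v^s-(uv)^s\le(u+v-uv)^s\le e^{-s(1-u)(1-v)}.$$
Apply Chernoff's bound with parameter $s\mu$, and use $1-e^{-\mu}\ge\mu-\mu^2/2$:
$$\mathbb P(|\Xi_\lambda|\le m)\le e^{s\mu m}\prod_j\big(u_j^s+v^s-(u_jv)^s\big)\le e^{s(\mu m-(1-e^{-\mu})N)}\le e^{-s(N-m)^2/(2N)}\le e^{-\lambda}.$$
Hence $\mathcal E\le0$ for $\lambda>\Lambda$, and $E\le\Lambda$. ∎
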